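# Sketching for M-Estimators: A Short Proof by Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Clarkson and Woodruff on regression with M-estimators. The problem is $\min_x\|Ax-b\|_G$, where $A\in\mathbb R^{n\times d}$, $\|y\|_G\equiv\sum_iG(y_i)$, and the growth of $G$ is between linear and quadratic. The theorem gives a constant-factor approximation in $O(\mathtt{nnz}(A))+\mathrm{poly}(d\log n)$ time, from an oblivious linear sketch made in one pass.

Our proof rests on two inequalities, each valid on a whole subspace at once. A uniform sample accounts for all of $\|y\|_G$ except its $k$ largest terms, and hashing preserves the sum of those terms. No weight classes or metric nets are needed. The same sampling lemma also yields their $(1+\varepsilon)$-approximation for the Huber measure.

## 1 Introduction.

A tall regression problem can often be solved by replacing $A$ and $b$ with $SA$ and $Sb$, for a random matrix $S$ with few rows. When $S$ is *oblivious*, meaning that it is drawn without looking at the data, the products can be formed in one pass. For least squares, hashing the rows with random signs suffices, and takes time proportional to the number $\mathtt{nnz}(A)$ of non-zero entries [5, 11, 15]. Clarkson and Woodruff [6] reached the same running time for a large family of robust costs. Our subject is the proof of their result.

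**M-estimators.** Let $G:\mathbb R\to\mathbb R^{\ge0}$ be even, non-decreasing in $|a|$, and zero only at $0$. Put $\|y\|_G\equiv\sum_iG(y_i)$ and $\mathtt{OPT}_G\equiv\min_x\|Ax-b\|_G$. The main theorem of [6], their Theorem 3.1, finds a solution of cost $O(1)\mathtt{OPT}_G$ from an oblivious sketch, the *M-sketch*. The function $G$ may be chosen after the sketch is made, and the reduced problem is convex if $G$ is. We prove this theorem, with all these features, as Theorem 3.1.

**The Huber norm.** For $\tau>0$, the Huber function $H(a)$ is $a^2/2\tau$ when $|a|\le\tau$, and $|a|-\tau/2$ otherwise. A separate argument in [6] gives a $(1+\varepsilon)$-approximation for $H$ by row sampling. We recover that result as Theorem 2.1.

**Condition on $G$.** Throughout, there is a constant $C_G\in(0,1]$ such that

$$
C_G\left|\frac a{a'}\right|\le\frac{G(a)}{G(a')}\le\left|\frac a{a'}\right|^2\qquad\text{for }|a|\ge|a'|>0.\tag{1.1}
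$$

This is the condition of [6] with their exponent $\alpha\in[1,2]$ set to $2$, which includes the other cases. For convex $G$ the lower bound holds with $C_G=1$. The Huber function qualifies, since it is convex and $H(a)/a^2$ is non-increasing for $a>0$.

**Earlier analyses.** The M-sketch derives from a construction of Verbin and Zhang [17]. Its analysis in [6] takes seventeen lemmas and three intermediate theorems. Coordinates are grouped into weight classes, members of each class are isolated in buckets, and the noise in those buckets is bounded with exponentially small failure probability. A net covering many scales then extends the bounds to the subspace.

Later work on Tukey, logistic and $\ell_1$ regression extends or sharpens the result, and keeps this plan for the contraction bound [4, 10, 12, 13]. Row sampling gives $(1+\varepsilon)$-approximations for general M-estimators [7, 9, 14], but the samples depend on $A$, so they are not oblivious sketches.

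### 1.1 Techniques.

**Sampling.** The cost $\|y\|_G$ is the integral over $s$ of the size of the set $\{i: G(y_i)>s\}$. As $y$ ranges over an $r$-dimensional subspace, only $n^{O(r)}$ such sets occur, whatever $G$ and $s$ are. One union bound therefore controls a uniform sample for all vectors at all scales. This is the counting argument of Vapnik and Chervonenkis [16], used as it is for coresets [8].

**Hashing.** In each bucket we single out the row of largest leverage score. A fourth-moment computation shows that the other rows, taken together, barely move any bucket. Hence hashing preserves the sum of the $k$ largest terms of $\|y\|_G$, from above and below, up to $\varepsilon\|y\|_G$. Separating the rows of large leverage goes back to [5], and moment analyses of hashing to [11, 15].

**Recursion.** The two estimates bound the cost of a vector by the cost of its top buckets plus the rescaled cost of a subsample. The subsample again lies in a subspace of dimension at most $r$, so the bound iterates. Each error is measured against the cost at the current level, and is absorbed there. Braverman and Ostrovsky [1] used a recursion of this shape to avoid weight classes when estimating frequency moments of a single vector.

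Our contribution is the hashing lemma, Lemma 3.1, and its use to run that recursion on a whole subspace with a convex estimator. The restriction to top buckets, and the pairing of a uniform contraction bound with a dilation bound for one vector, come from [6]. The dilation bound uses the split into large, medium and small coordinates found in [6, 13, 17]. Our Huber algorithm keeps rows of large leverage and halves the rest, much as in [4].

### 1.2 Outline.

In §2 we prove the sampling lemma and treat the Huber measure. In §3 we prove the hashing lemma and the contraction and dilation bounds. In §4 we solve the reduced problem and conclude. The main theorem does not use §2.1, and its only outside ingredients are the Chernoff bound and the ellipsoid method.

We write $V$ for the column space of $[A\ b]$, and put $r\equiv d+1$ and $L\equiv\lceil\log_2(100n)\rceil$. For $P\subseteq[n]$, the vector $y_P$ is $y$ with the entries outside $P$ set to zero. Arithmetic has unit cost, as does evaluating $G$ or, for convex $G$, a subgradient. Zero rows of $A$ only add a constant to the objective, so we omit them and assume $n\le\mathtt{nnz}(A)$.

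## 2 $\varepsilon$-Approximation for the Huber Measure.

The theorem of this section is proven in §2.1.

**Theorem 2.1.** *(Huber Regression) Let $G$ be the Huber function, or any convex function satisfying (1.1), and let $\varepsilon\in(0,1)$. There is an algorithm running in $O(\mathtt{nnz}(A)\log n)+\mathrm{poly}(d/\varepsilon)$ time whose output $x'$ satisfies $\|Ax'-b\|_G\le(1+\varepsilon)\mathtt{OPT}_G$ with probability at least $4/5$.*

We begin with two lemmas that are also used in §3. Neither assumes convexity.

**Lemma 2.1.** *(Growth) Let $y\ne0$ and $\rho\equiv\|y\|_2$. Then $G(\rho)\le\|y\|_G$, and $G$ is Lipschitz on $[-2\rho,2\rho]$ with constant $4\|y\|_G/(C_G\rho)$.*

*Proof.* The first claim, which is also in [6], follows by summing $G(y_i)\ge(y_i^2/\rho^2)G(\rho)$. For $0\le a'<a\le2\rho$, condition (1.1) gives

$$
G(a)-G(a')\le\Big(1-\frac{a'^2}{a^2}\Big)G(a)\le2(a-a')\frac{G(a)}a
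\qquad\text{and}\qquad
\frac{G(a)}a\le\frac{G(2\rho)}{2C_G\rho}\le\frac{2G(\rho)}{C_G\rho}.\qquad\square
$$

For an integer $k\ge1$, denote the sum of the $k$ largest terms of $\|y\|_G$ by

$$
T_k(y)\equiv\max_{|I|\le k}\ \sum_{i\in I}G(y_i).
$$

This is a convex function of $y$ when $G$ is convex.

**Lemma 2.2.** *(Sampling) Let $W\subseteq\mathbb R^n$ be a subspace of dimension at most $r$, and let $\varepsilon\in(0,1)$. Let $P$ contain each index independently with probability $1/B$. With failure probability at most $2(4n+1)^re^{-\varepsilon^2k/(3B)}$, every $y\in W$ satisfies*

$$
(1-\varepsilon)\|y\|_G\le T_k(y)+B\|y_P\|_G,\tag{2.2}
$$

$$
\big|\,B\|y_P\|_G-\|y\|_G\big|\le\varepsilon\|y\|_G+\varepsilon k\,G(\|y\|_\infty).\tag{2.3}
$$

*Proof.* For $y\in W$ and $s>0$, let $I_s\equiv\{i:G(y_i)>s\}$. If $I_s$ is non-empty, it equals $\{i:|y_i/a|\ge1\}$ for $a\equiv\min_{i\in I_s}|y_i|$. It is thus determined by the signs of the $2n$ affine functions $v\mapsto v_i\pm1$ at the point $y/a\in W$.

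Let $f(m,r)$ be the largest number of sign patterns in $\{-,0,+\}^m$ taken by $m$ affine functions on $\mathbb R^r$. The points with a given pattern form a convex cell. A further non-constant function splits only the cells that meet its zero hyperplane, each into at most three. So $f(m,r)\le f(m-1,r)+2f(m-1,r-1)$, and induction from $f(0,r)=f(m,0)=1$ gives $f(m,r)\le(2m+1)^r$. Hence at most $(4n+1)^r$ non-empty sets $I_s$ occur, over all $y$ and $s$.

The Chernoff bound says that a binomial variable $X$ with mean at most $\mu$ has $\Pr[|X-\mathbf EX|>\varepsilon\mu]\le2e^{-\varepsilon^2\mu/3}$. Apply it to each of these sets, with $\mu=\max(|I_s|,k)/B$. With the stated failure probability, for all $y$ and $s$,

$$
\big|\,B|I_s\cap P|-|I_s|\,\big|\le\varepsilon\max(|I_s|,k).\tag{2.4}
$$

It follows that $(1-\varepsilon)|I_s|\le\min(|I_s|,k)+B|I_s\cap P|$, trivially when $|I_s|\le k$ and by (2.4) otherwise. Integrating over $s>0$ gives (2.2), because

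$$
\int|I_s|\,ds=\|y\|_G,\qquad\int\min(|I_s|,k)\,ds=T_k(y),\qquad\int|I_s\cap P|\,ds=\|y_P\|_G.
$$

For (2.3), integrate (2.4) over $0<s<G(\|y\|_\infty)$, beyond which $I_s$ is empty. $\square$

Let the columns of $U$ be an orthonormal basis of $W$, and let $u_i$ be the rows of $U$. The *leverage scores* of $W$ are $\ell_i\equiv\|u_i\|_2^2$. They sum to at most $r$, and by Cauchy–Schwarz $|y_i|\le\sqrt{\ell_i}\,\|y\|_2$ for $y\in W$.

### 2.1 Proof of Theorem 2.1.

We use the following routine, which [6] also uses.

**Fact 2.1.** *([5]) Let $M$ have $r$ columns and at most $n$ rows. In $O(\mathtt{nnz}(M)\log n)+\mathrm{poly}(r\log n)$ time, with probability at least $2/3$, all leverage scores of its column space can be estimated within a factor $1\pm1/2$.*

*Proof of Theorem 2.1.* Put $\varepsilon'\equiv\varepsilon/(20L)$. Choose $k=O(rL^3/\varepsilon^2)$ so that Lemma 2.2, with $B=2$ and error $\varepsilon'$, fails with probability at most $1/(100L)$. Start from $P_0\equiv[n]$, and for $h=0,\dots,L-1$ do the following.

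1. Estimate the leverage scores of the submatrix of $[A\ b]$ with rows $P_h$. Taking medians of $O(h+1)$ runs makes the failure probability at most $2^{-h}/100$.
2. Let $J_h$ be the rows with estimate at least $1/(2k^2)$, and keep them with weight $2^h$.
3. Put each row of $P_h\setminus J_h$ in $P_{h+1}$ independently with probability $1/2$.

In each round, condition on the choices made before step 3 and apply Lemma 2.2 to $\{z_{P_h\setminus J_h}:z\in V\}$. With failure probability at most $4/100$, all estimates are accurate, (2.3) holds in every round, and $P_L$ is empty. Then $|J_h|\le3rk^2$, and the rows of $P_h\setminus J_h$ have scores at most $1/k^2$.

For $z\in V$, let $y\equiv z_{P_h}$ and $v\equiv z_{P_h\setminus J_h}$. We have $\|v\|_\infty\le\|y\|_2/k$, so convexity and Lemma 2.1 give $kG(\|v\|_\infty)\le\|y\|_G$. By (2.3),

$$
\big|\,2\|z_{P_{h+1}}\|_G-\|v\|_G\big|\le2\varepsilon'\|y\|_G.
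$$

Thus $X_h\equiv\sum_{j<h}2^j\|z_{J_j}\|_G+2^h\|z_{P_h}\|_G$ satisfies $|X_{h+1}-X_h|\le2\varepsilon'X_h$. Here $X_0=\|z\|_G$, and $X_L$ is the weighted cost of the kept rows. So $X_L=(1\pm\varepsilon/8)\|z\|_G$ for all $z\in V$. Minimize the weighted cost within a factor $1+\varepsilon/8$, by Lemma 4.1(i) below. The resulting ratio is at most $(1+\varepsilon/8)^2/(1-\varepsilon/8)\le1+\varepsilon$.

A row reaches round $h$ with probability at most $2^{-h}$, and $\sum_h(h+1)2^{-h}=O(1)$. The rounds therefore take expected time $O(\mathtt{nnz}(A)\log n)+\mathrm{poly}(d\log n)$. Stopping at ten times this bound adds $1/10$ to the failure probability. The minimization takes $\mathrm{poly}(d\log n/\varepsilon)$ time. Finally, $\mathrm{poly}(d\log n/\varepsilon)\le O(n)+\mathrm{poly}(d/\varepsilon)$, since $p\log^cn\le p^2+\log^{2c}n$. $\square$

## 3 M-sketches for M-estimators.

**The sketch.** The integer parameters $B$, $k$ and $N$ are fixed in §3.2. For each $i\in[n]$, independently choose:

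- a uniform sign $\sigma_i\in\{\pm1\}$;
- a uniform bucket $g_i\in[N]$;
- a level $\lambda_i\in\{0,\dots,L\}$, with $\Pr[\lambda_i\ge h]=B^{-h}$ for $0\le h\le L$.

The rows of $S$ are indexed by pairs (level, bucket). The only non-zero entry of column $i$ is $\sigma_i$, in row $(\lambda_i,g_i)$.

Let $\Pi\in\mathbb R^{N\times n}$ be the `COUNT-SKETCH` matrix [3], with $(\Pi y)_j=\sum_{i:g_i=j}\sigma_iy_i$. Let $P_h\equiv\{i:\lambda_i\ge h\}$. Adding the blocks of $Sz$ at levels $h,\dots,L$ gives $\Pi z_{P_h}$. So $Sz$ determines our estimator

$$
F(z)\equiv\sum_{h=0}^{L-1}B^h\,T_k(\Pi z_{P_h}).\tag{3.5}
$$

This is the clipped estimator of [6], with nested levels in place of disjoint ones. It is convex when $G$ is.

**Regression theorem.** The main theorem is as follows.

**Theorem 3.1.** *(Regression in Input Sparsity Time) The matrix $S$ has $\mathrm{poly}(d\log n/C_G)$ rows, and its distribution depends only on $n$, $d$ and $C_G$. For any $A$, $b$ and any $G$ satisfying (1.1), the following hold with probability at least $4/5$.*

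1. *Every minimizer $\tilde x$ of $F(Ax-b)$ has $\|A\tilde x-b\|_G\le100\,\mathtt{OPT}_G$.*
2. *In one pass and $O(\mathtt{nnz}(A))+\mathrm{poly}(d\log n/C_G)$ time, one can compute $SA$ and $Sb$, and from them $\hat x$ with $\|A\hat x-b\|_G\le O(1)\mathtt{OPT}_G$. The factor is at most $200$ for convex $G$, and at most $700/C_G$ in general.*

The proof is completed in §4.1, from the contraction bound of §3.3 and the dilation bound of §3.4.

### 3.1 Distribution into Buckets.

The signs and buckets enter the analysis only through the next lemma.

**Lemma 3.1.** *(Hashing) Let $W\subseteq\mathbb R^n$ be a subspace of dimension at most $r$. Let $\varepsilon\in(0,1)$ and $\eta\equiv\varepsilon C_G/(8k)$. With failure probability at most $4r^2/(\eta^4N)$, every $y\in W$ satisfies*

$$
|T_k(\Pi y)-T_k(y)|\le\varepsilon\|y\|_G.\tag{3.6}
$$

*Proof.* Let $U$, $u_i$ and $\ell_i$ be as in §2. In each non-empty bucket, call the first index of largest $\ell_i$ the *leader*, and the other indices *followers*. This does not depend on the signs. Summing over the followers in bucket $j$, put

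$$
m_j\equiv\sum\ell_i,\qquad e_j\equiv\sum\sigma_iu_i.
$$

For a follower $i$ in bucket $j$, the other scores in that bucket add up to at least $m_j$, since the leader's score is at least $\ell_i$. Multiplying by $\ell_i$ and summing over all followers gives

$$
\sum_jm_j^2\le\sum_{i\ne i'}\ell_i\ell_{i'}\,\mathbf 1[g_i=g_{i'}].
$$

The right side has expectation at most $r^2/N$. Also, with $i,i'$ ranging over the followers in bucket $j$,

$$
\mathbf E_\sigma\|e_j\|_2^4=m_j^2+2\sum_{i\ne i'}\langle u_i,u_{i'}\rangle^2\le3m_j^2.
$$

Thus $\mathbf E\sum_j(m_j^2+\|e_j\|_2^4)\le4r^2/N$. By Markov's inequality, with the stated failure probability, $m_j\le\eta^2$ and $\|e_j\|_2\le\eta$ for all $j$.

Now let $y=Ux\ne0$, with $\rho\equiv\|y\|_2=\|x\|_2$. Let $v$ be $y$ with the followers set to zero. Every follower has $\ell_i\le\eta^2$, and $(\Pi y-\Pi v)_j=\langle e_j,x\rangle$. Therefore

$$
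\|y-v\|_\infty\le\eta\rho\qquad\text{and}\qquad\|\Pi y-\Pi v\|_\infty\le\eta\rho.
$$

No two leaders share a bucket, so $v$ and $\Pi v$ have the same non-zero entries, up to sign and order. Hence $T_k(v)=T_k(\Pi v)$, and all four vectors have their entries in $[-2\rho,2\rho]$. By Lemma 2.1, each of $|T_k(y)-T_k(v)|$ and $|T_k(\Pi y)-T_k(\Pi v)|$ is at most

$$
k\cdot\eta\rho\cdot\frac{4\|y\|_G}{C_G\rho}=\frac\varepsilon2\|y\|_G.\qquad\square
$$

### 3.2 Choice of the Parameters.

For a large enough absolute constant $c$, set

$$
\varepsilon\equiv\frac1{4L},\qquad B\equiv\lceil crL^3\rceil,\qquad k\equiv B^2,\qquad N\equiv\big\lceil cr^2L\,(kL/C_G)^4\big\rceil.
$$

Then $B\ge100L$, and the failure probabilities in Lemmas 2.2 and 3.1 are each at most $1/(100L)$. The sketch has $(L+1)N=O(C_G^{-4}d^{10}\log^{30}n)$ rows. We have not optimized this polynomial, which is larger than the one in the proof in [6].

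Let $\mathcal E$ be the event that $P_L$ is empty and that, for each $h<L$, every vector of

$$
V_h\equiv\{z_{P_h}:z\in V\}
$$

satisfies (3.6), and satisfies (2.2) with $P=P_{h+1}$.

Conditioned on $P_h$, the subspace $V_h$ is fixed, $\Pi$ has its original distribution, and $P_{h+1}$ retains each member of $P_h$ independently with probability $1/B$. So both lemmas apply. Since $\Pr[P_L\ne\emptyset]\le nB^{-L}\le1/100$, a union bound gives $\Pr[\mathcal E]\ge97/100$.

### 3.3 Contraction bound.

**Theorem 3.2.** *If $\mathcal E$ holds, then $F(z)\ge\frac12\|z\|_G$ for all $z\in V$.*

*Proof.* Combining (2.2) and (3.6) for $y=z_{P_h}$ gives

$$
(1-2\varepsilon)\|z_{P_h}\|_G\le T_k(\Pi z_{P_h})+B\|z_{P_{h+1}}\|_G.
$$

Apply this for $h=0,\dots,L-1$ in turn. As $z_{P_0}=z$ and $z_{P_L}=0$, we obtain $(1-2\varepsilon)^L\|z\|_G\le F(z)$. Finally, $(1-2\varepsilon)^L\ge1-2\varepsilon L=1/2$. $\square$

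### 3.4 Dilation bound.

**Theorem 3.3.** *For fixed $z\in V$, the probability that $\mathcal E$ holds and $F(z)>50\|z\|_G$ is at most $11/100$.*

*Proof.* We may assume $z\ne0$. Multiply $G$ by a constant so that the numbers $\gamma_i\equiv G(z_i)$ sum to $1$. At level $h$, call $i$ *large* if $\gamma_i>B^{1-h}$, *small* if $\gamma_i\le B^{-3-h}$, and *medium* otherwise. Each index is medium at no more than four levels.

At most $B^{h-1}$ indices are large at level $h$, and each lies in $P_h$ with probability $B^{-h}$. So with failure probability at most $L/B\le1/100$, no $P_h$ with $h<L$ contains an index that is large at level $h$.

Suppose that this event and $\mathcal E$ both hold. The small indices contribute at most $kB^{-3-h}=B^{-1-h}$ to $T_k(z_{P_h})$. By (3.6),

$$
F(z)\le\sum_{h<L}B^h\big(T_k(z_{P_h})+\varepsilon\|z_{P_h}\|_G\big)\le\frac LB+Z,
$$

where

$$
Z\equiv\sum_{h<L}B^h\sum_{i\in P_h}\gamma_i\big(\mathbf 1[i\text{ is medium at level }h]+\varepsilon\big).
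$$

Without any conditioning, $\mathbf EZ\le4+\varepsilon L=17/4$. By Markov's inequality, $\Pr[Z>49]\le1/10$. $\square$

## 4 Solving the Reduced Problem.

As in [6], the small problem is solved by the ellipsoid method. We supply the starting ball, and a convex substitute for $G$ when $G$ is not convex.

**Fact 4.1.** *(See [2, §2.2].) Let $f$ be a convex function on $\mathbb R^d$, with values in $[0,M]$ on a given Euclidean ball, and let $\theta\in(0,1)$. The ellipsoid method minimizes $f$ over the ball to within $\theta M$, using $\mathrm{poly}(d,\log(2/\theta))$ arithmetic operations and evaluations of $f$ and a subgradient.*

**Lemma 4.1.** *Split $y\in\mathbb R^t$ into blocks $y^h$. Let $\Phi(y)\equiv\sum_hw_hT_{k_h}(y^h)$, where $k_h\ge1$ and $1\le w_h\le w$. Given $A'\in\mathbb R^{t\times d}$ and $b'\in\mathbb R^t$, one can minimize $\Phi(A'x-b')$*

*(i) within a factor $1+\varepsilon$ in $\mathrm{poly}(t,d,\log(2w/\varepsilon))$ time, if $G$ is convex;*

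*(ii) within a factor $7/C_G$ in $\mathrm{poly}(t,d,\log(2w/C_G))$ time, in general.*

*Proof.* Compute $\rho\equiv\min_x\|A'x-b'\|_2$ by least squares. If $\rho=0$ we are done. Otherwise let $\Phi^*$ be the minimum sought. We have $G(\|y\|_\infty)\le\Phi(y)\le tw\,G(\|y\|_\infty)$, and every residual $y=A'x-b'$ has $\|y\|_\infty\ge\rho/\sqrt t$. With (1.1), this gives

$$
G(\rho)/t\le\Phi^*\le tw\,G(\rho).
$$

By (1.1) again, an optimal residual has $\|y\|_\infty\le tw\rho/C_G$. Put $R\equiv2t^2w/C_G$. The residuals with $\|y\|_2\le R\rho$ then form a ball $D$, of dimension at most $d$, that contains an optimum. On $D$ we have $\Phi\le twR^2G(\rho)\le t^2wR^2\Phi^*$. Fact 4.1 with $\theta=\varepsilon/(t^2wR^2)$ proves (i).

For (ii), let $s$ range over the numbers $2^j\rho$ with $j$ an integer and $|j|\le\lceil\log_2R\rceil$. Define the convex, piecewise linear function

$$
\hat G(a)\equiv\max\Big\{0,\ \max_s\,G(s)\big(2|a|/s-1\big)\Big\}.
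$$

Write $u\equiv|a|/s$. Using $2u-1\le u^2$ when $u\le1$, and $2u-1\le2u$ when $u\ge1$, condition (1.1) gives $\hat G\le2G/C_G$. If $\rho/R\le|a|\le R\rho$, then some $s$ has $1\le u\le2$, and so

$$
G(a)\le u^2G(s)\le2(2u-1)G(s)\le2\hat G(a).
$$

Entries smaller than $\rho/R$ contribute at most $tw\,G(\rho/R)\le G(\rho)/t\le\Phi^*$ to $\Phi$.

Let $\hat\Phi$ be $\Phi$ with $\hat G$ in place of $G$. We have shown that $\hat\Phi\le2\Phi/C_G$ and $\Phi\le2\hat\Phi+\Phi^*$ on $D$. Fact 4.1 with $\theta=C_G/(2t^2wR^2)$ minimizes $\hat\Phi$ over $D$ to within $\Phi^*$. The point found has $\Phi\le2(2\Phi^*/C_G+\Phi^*)+\Phi^*\le7\Phi^*/C_G$. $\square$

### 4.1 Proof of Theorem 3.1.

*Proof.* Let $x^*$ minimize $\|Ax-b\|_G$. By §3.2 and Theorem 3.3, with probability at least $86/100$, the event $\mathcal E$ holds and $F(Ax^*-b)\le50\,\mathtt{OPT}_G$. If $\hat x$ minimizes $F(Ax-b)$ within a factor $\kappa$, then Theorem 3.2 gives

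$$
\|A\hat x-b\|_G\le2F(A\hat x-b)\le2\kappa F(Ax^*-b)\le100\kappa\,\mathtt{OPT}_G.
$$

Taking $\kappa=1$ proves the first claim.

Each level $\lambda_i$ is drawn with at most two biased coin tosses in expectation. Stopping after $100n$ tosses in all adds at most $2/100$ to the failure probability, which stays below $1/5$. Since $S$ has one non-zero entry per column, each entry of $[A\ b]$ is read once and costs one addition.

From $S[A\ b]$, form the sums of blocks needed in (3.5). Then apply Lemma 4.1 with $t=LN$ and $w=B^L$. These steps take $\mathrm{poly}(d\log n/C_G)$ time, and give $\kappa=2$ for convex $G$ and $\kappa=7/C_G$ in general. $\square$
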